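# Sharp Restrictions on the Number of Clusters in Logistic Mixed Models with Non-Gaussian Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent theory for generalized linear mixed models with $g$ clusters of size $m$ gives root-$g$ asymptotic normality for non-Gaussian random effects, with no restriction on the growth of $g$ relative to $m$. It assumes that the Gaussian working score is unbiased. We determine how far any estimator can go without that assumption, in the balanced random-intercept logistic model without covariates. When only a moment of order $q>4$ is bounded, the minimax error for the random-effect variance has order $g^{-1/2}+(\log m)^{2-q}$. When the linear predictor is confined to $[-a,a]$, or follows a known Gaussian law with a known fraction of contamination on $[-a,a]$, there is a sharp threshold $\kappa$. The intercept and variance can be estimated as well as if the linear predictors were observed when $\limsup m^{-1}\log g<\kappa$, and no estimator is root-$g$ consistent over the class when $\liminf m^{-1}\log g>\kappa$. For the contaminated Gaussian law we find $\kappa$ explicitly and show that $\kappa\sim\pi^2e^{-a}$ as $a\to\infty$.

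## 1. Introduction

Generalized linear mixed models (GLMMs) are usually fitted with Gaussian random effects, and the effect of misspecifying this law has long been debated (McCulloch and Neuhaus, 2011). Large clusters should reduce the effect, because each cluster then reveals its own random effect. In linear mixed models, Lyu and Welsh (2022) proved asymptotic normality under moment conditions, whatever the relative growth of the number of clusters $g$ and the cluster size $m$. For GLMMs with Gaussian random effects, Jiang, Wand and Bhaskaran (2022) obtained precise asymptotics under a rate restriction.

Gao, Mo and Lyu (2026) state limit theorems for the maximum likelihood (ML) and restricted maximum likelihood (REML) estimators in GLMMs that require neither normality nor a rate restriction. Their Condition A includes $4+\delta$ moments (A4) and bounded linear predictors (A3). It also requires the Gaussian working score to have mean zero at the true parameter (A2). This last requirement is not automatic for non-Gaussian random effects, since a misspecified random-effect law typically causes a bias of order $1/m$ (Arellano and Bonhomme, 2009). It is therefore natural to ask whether a better estimator could give the same conclusions without A2.

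The panel data literature offers some hope. Hahn and Newey (2004) removed the leading bias. Beyhum, Dhaene, Pakel and Weidner (2026) estimate average effects with a bias that decays exponentially in $m$, under regularity conditions. On the other hand, such effects are generally only partially identified for fixed $m$ (Chernozhukov, Fernández-Val, Hahn and Newey, 2013).

For binomial and Poisson mixtures, Vinayak et al. (2019), Lee and Kennedy (2026) and Fathallah (2026) give minimax rates for the mixing law or its density up to constants, with changes of regime when $m$ is of order $\log g$. Wu and Yang (2019) find the minimax exponent for support size up to a constant factor. Ali (2026) finds a sharp exponent for a Poisson mixture functional without growing exposure. We know of no result that locates the exact boundary of root-$g$ estimation for variance components as $m$ grows.

We consider independent clusters $i=1,\dots,g$ of size $m$, with responses that are conditionally independent given the random effects:
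$$
y_{ij}\mid\alpha_i\sim\text{Bernoulli}(p_i),\qquad \operatorname{logit}p_i=\eta_i=\beta+\alpha_i. \tag{1}
$$
The $\alpha_i$ are i.i.d. with mean zero and variance $\sigma_\alpha^2$. Let $F$ be the law of $\eta_i$, so that $\theta_1=\beta$ and $\theta_2=\sigma_\alpha^2$ are its mean and variance. The totals $Y_i=\sum_jy_{ij}$ are sufficient.

This paper makes three contributions. First, under a moment bound alone, root-$g$ estimation of $\sigma_\alpha^2$ requires $m$ to be exponentially large in a power of $g$. Second, when the unknown part of $F$ has bounded support, the boundary lies at $\log g=\kappa m$, and we characterize $\kappa$ exactly. Third, we compute $\kappa$ for a contaminated Gaussian law by solving a free boundary problem. Beyond these boundaries, every estimator also fails at some fixed law.

Our lower bound uses the duality between two-point tests and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). The use of complex analysis for such dual problems follows Polyanskiy, Suresh and Wu (2017). The free boundary is found by the hodograph method of seepage theory (Polubarinova-Kochina, 1962).

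Section 2 states the results, Section 3 interprets them, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Asymptotic Results

Fix a nondegenerate normal law $\Phi$ and $\varepsilon\in(0,1]$. As in the gross-error model of Huber (1964), let $\mathcal F$ consist of all laws
$$F=(1-\varepsilon)\Phi+\varepsilon H,$$
where $H$ is subject to one of the following conditions. When $\varepsilon=1$ there is no Gaussian component.

**Condition M.** $\int|\eta|^q\,dH\le M$, for fixed $q>4$ and $M>0$.

**Condition B.** $H([-a,a])=1$, for fixed $a>0$.

Limits are taken along a sequence with $g,m\to\infty$, and estimators may depend on the class $\mathcal F$. For $r=1,2$, the minimax error is
$$R_r=\inf_{\hat\theta_r}\sup_{F\in\mathcal F}E_F|\hat\theta_r-\theta_r|.$$
Put $\xi_{1i}=\alpha_i$ and $\xi_{2i}=\alpha_i^2-\sigma_\alpha^2$. We say that $\hat\theta_r$ has the *oracle representation* if
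$$
\sup_{F\in\mathcal F}E_F\Big|\hat\theta_r-\theta_r-\frac1g\sum_{i=1}^g\xi_{ri}\Big|=o(g^{-1/2}). \tag{2}
$$
This is a uniform version of the representation that Gao, Mo and Lyu give for $(\beta,\sigma_\alpha^2)$. It implies their normal limit, with variances $\sigma_\alpha^2$ and $E\alpha_1^4-\sigma_\alpha^4$ and covariance $E\alpha_1^3$.

**Theorem 1.** *In model (1) under Condition M, for $r=1,2$,*
$$R_r\asymp g^{-1/2}+(\log m)^{r-q}.$$
*If $g=o\{(\log m)^{2(q-r)}\}$, some estimator of $\theta_r$ has the oracle representation.*

Under Condition B, let $I=[1/(1+e^a),\,1/(1+e^{-a})]$. Let $J=(0,1)$ if $\varepsilon<1$, and $J=I$ if $\varepsilon=1$. For $z\in\mathbb C$, define
$$
Q_J(z)=\inf_{p\in J}\frac12\log\Big(\frac{|z|^2}{p}+\frac{|1-z|^2}{1-p}\Big).
$$
In particular, $Q_{(0,1)}(z)=\log(|z|+|1-z|)$. Call a subharmonic function $u$ on $\mathbb C$ *admissible at level $c$* if
$$
u\le Q_J\ \text{on }\mathbb C,\qquad u\le-c\ \text{on }I,\qquad u(0)\ge0.
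$$
Let $\kappa$ be twice the supremum of the levels at which an admissible function exists. We write $\kappa=\kappa_G(a)$ when $\varepsilon<1$, and $\kappa=\kappa_B(a)$ when $\varepsilon=1$.

**Theorem 2.** *In model (1) under Condition B, the following hold for $r=1,2$.*

*(a) If $\limsup m^{-1}\log g<\kappa$, some estimator of $\theta_r$ has the oracle representation.*

*(b) If $\liminf m^{-1}\log g>\kappa$, then $\liminf m^{-1}\log(g^{1/2}R_r)>0$.*

To evaluate the threshold, for $0<k<1$ and $0<b<1/k$ put
$$
w(\zeta)=b\Big(\frac{k^2-\zeta^2}{1-\zeta^2}\Big)^{1/2},\qquad
\psi(\zeta)=\frac1\pi\int_{-k}^k\frac{\operatorname{artanh}w(\tau)}{\zeta-\tau}\,d\tau .
$$

**Theorem 3.** *For every $a>0$, the equations*
$$\psi(k)=\pi/2,\qquad \sin\psi(1)=\tanh(a/2) \tag{3}$$
*have a solution $(k,b)$. For any solution,*
$$
\kappa_G(a)=2b\int_k^1\Big(\frac{\zeta^2-k^2}{1-\zeta^2}\Big)^{1/2}|\psi'(\zeta)|\,d\zeta. \tag{4}
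$$
*Moreover, $\kappa_G(a)\sim\pi^2e^{-a}$ as $a\to\infty$, and*
$$0<\kappa_G(a)\le\kappa_B(a)\le2\log\coth(a/4).$$

**Corollary 4.** *In model (1), suppose either that Condition M holds and $g/(\log m)^{2(q-r)}\to\infty$, or that Condition B holds and $\liminf m^{-1}\log g>\kappa$. For every sequence of estimators $\hat\theta_r$, there is a fixed $F\in\mathcal F$ with $\sigma_\alpha^2>0$ under which $g^{1/2}(\hat\theta_r-\theta_r)$ is not bounded in probability.*

We make three remarks.

1. These results do not contradict the theorems of Gao, Mo and Lyu under their full Condition A. With $\varepsilon=1$, Condition B implies A3 and A4, yet Corollary 4 applies to ML and REML. Hence A2 cannot be removed from their theorems without a rate restriction, and no other estimator avoids this.

2. The threshold $\kappa_G$ depends on neither $\Phi$ nor $\varepsilon\in(0,1)$. An arbitrarily small fixed fraction of bounded contamination already imposes it.

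3. The lower bounds carry over to any model with covariates that contains (1) as a submodel. They also hold for unequal cluster sizes, with $m$ the largest size, because observations can be discarded.

## 3. Interpreting and using the results

With $q=4+\delta$, Theorem 1 says that uniform root-$g$ estimation of $\sigma_\alpha^2$ requires
$$m\ge\exp\{c\,g^{1/(4+2\delta)}\}\quad\text{for some }c>0.$$
A cluster reveals little about $\eta_i$ once $|\eta_i|$ exceeds a multiple of $\log m$, and a moment bound leaves substantial variance in that region. Linear mixed models have no such obstacle, since $\eta_i$ and $\eta_i^2$ have unbiased estimators within each cluster. In model (1), only polynomials in $p_i$ of degree at most $m$ do.

Bounding the unknown part of the law changes the requirement from $\log m$ exceeding a power of $g$ to $m$ exceeding a multiple of $\log g$. For large $a$, the quantity $me^{-a}$ is approximately the smallest expected number of successes in a contaminated cluster. In the contaminated Gaussian model, root-$g$ inference therefore needs this number to exceed about $\pi^{-2}\log g$.

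The definition of $\kappa$ has a statistical reading. The function $u$ is the exponential growth rate of a polynomial used to correct the bias. The constraint on $I$ controls the remaining bias, and the obstacle $Q_J$ controls the variance. The upper bound $2\log\coth(a/4)$ comes from Chebyshev approximation and ignores the variance. It is asymptotic to $4e^{-a/2}$, whereas $\kappa_G\sim\pi^2e^{-a}$. For rare outcomes, the variance constraint thus changes the order of the threshold in $a$.

## 4. Discussion

In the logistic model, freedom from normality and freedom from rate restrictions cannot both be had, and the results above give the exchange between them for three classes of laws.

Several questions remain. We have not treated the critical case $m^{-1}\log g\to\kappa$. The constant $\kappa_B$ is characterized exactly, but we have no formula like (4) for it. The estimator in Theorem 2(a) serves to prove sharpness and is not intended for computation. It uses $a$, and when $\varepsilon<1$ it also uses $\varepsilon$ and $\Phi$. Whether the same threshold is attainable when the Gaussian component must be estimated, or when covariates are present, is open.

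## Appendix A. Proofs

We move freely between the scales $\eta$ and $p$. Write $B_{n,y}(z)=\binom nyz^y(1-z)^{n-y}$ and, for a signed measure $\nu$, put $P_\nu(y)=\int B_{m,y}(p)\,d\nu$. Constants $C$ do not depend on $g$, $m$ or $F\in\mathcal F$.

We use Markov's inequality for polynomials: on an interval of length $l$, a polynomial of degree $n$ satisfies $\sup|f'|\le2n^2l^{-1}\sup|f|$. In both cases for $J$, the function $Q_J$ is Lipschitz and nonnegative, vanishes on $I$, and differs from $\log(1+|z|)$ by a bounded function. Let $G$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It is continuous, vanishes on $I$, and has $G(0)=\log\coth(a/4)$.

Our estimators have the form $\hat\theta_1=\hat\mu_1$ and $\hat\theta_2=\hat\mu_2-\hat\mu_1^2$. With $D_r=\hat\mu_r-g^{-1}\sum_i\eta_i^r$, the remainders in (2) are
$$
D_1\qquad\text{and}\qquad D_2-2\beta D_1-(\hat\mu_1-\beta)^2, \tag{5}
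$$
where $E(\hat\mu_1-\beta)^2\le2ED_1^2+C/g$.

Call $F_+,F_-\in\mathcal F$ a *hard pair with gap $d$* for $\theta_r$ if

- $\chi^2(P_{F_+},P_{F_-})\le1/(4g)$;
- $|\theta_r(F_+)-\theta_r(F_-)|\ge d$;
- the two laws have the same mean when $r=2$.

Lemma 1 in Section A.5 turns hard pairs into lower bounds.

### A.1. Proof of Theorem 1

*Upper bound.* Let $\hat\eta_i=\log\{(Y_i+1)/(m-Y_i+1)\}$ and $\hat\mu_r=g^{-1}\sum_i\hat\eta_i^r$. For $Y\sim\text{Bin}(m,p)$, the inequalities $\log^2x\le x+x^{-1}-2$ and $E(Y+1)^{-1}\le(mp)^{-1}$ give
$$E\log^2\{(Y+1)/(mp)\}\le(mp)^{-1}.$$
The same holds for the failures. Hence $E\{(\hat\eta_i-\eta_i)^2\mid\eta_i\}\le Cm^{-1/2}$ when $|\eta_i|\le\frac12\log m$. Otherwise $|\hat\eta_i|\le C|\eta_i|$, and
$$E|\eta_i|^r1\{|\eta_i|>\tfrac12\log m\}\le C(\log m)^{r-q}.$$
It follows that $E|D_r|\le C(\log m)^{r-q}$ and $ED_1^2\le C(\log m)^{2-q}$. Now (5) gives the upper bound and the oracle representation.

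*Lower bound.* Take $H$ uniform on $\{-M^{1/q},0,M^{1/q}\}$, and perturb its weights by a small multiple of $g^{-1/2}(1,0,-1)$ or $g^{-1/2}(1,-2,1)$. This gives hard pairs with gap of order $g^{-1/2}$.

Next let $K=[m^{-4},1-m^{-4}]$. On polynomials of degree at most $m$, with the supremum norm on $K$, the functional $f\mapsto f(m^{-3})-f(m^{-4})$ has norm at most $4/m$ by Markov's inequality. By the Hahn–Banach theorem, it is represented by a signed measure $\lambda$ on $K$ of total variation at most $4/m$.

The measure $\nu=\delta_{m^{-3}}-\delta_{m^{-4}}-\lambda$ has $P_\nu=0$ and total mass zero, and it is supported where $|\eta|\le4\log m$. Also
$$\int\eta\,d\nu\sim\log m,\qquad\int\eta^2\,d\nu\sim-7\log^2m.$$
For $r=2$, average $\nu$ with its reflection under $\eta\mapsto-\eta$, so that its first moment vanishes.

Let $\nu_\pm$ be the positive and negative parts of $\nu$, each of mass at most 3, and let $s=M/\{3(4\log m)^q\}$. Let $H_\pm$ be $s\nu_\pm$ with the remaining mass placed at $\eta=0$. For large $m$ these laws satisfy Condition M and give a hard pair with gap of order $(\log m)^{r-q}$. Lemma 1 completes the proof. ∎

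### A.2. Proof of Theorem 2(b) and Corollary 4

*Construction of a hard pair.* Let $H_0$ be uniform on the endpoints of $I$ and the points $j/m\in I$. Put $P_0=(1-\varepsilon)P_\Phi+\frac12\varepsilon P_{H_0}$. Uniformly in $y$,
$$
P_0(y)\ge e^{-o(m)}\sup_{p\in J}B_{m,y}(p). \tag{6}
$$
For $\varepsilon=1$, this holds because the supremum is attained at one of the at most $m+3$ atoms of $H_0$. For $\varepsilon<1$, the density of $p$ under $\Phi$ is at least $e^{-C\log^2m}$ on $[m^{-2},1-m^{-2}]$, and the integral of $B_{m,y}$ over this interval is at least $(m+1)^{-1}-2m^{-2}$.

Let $\mathcal V$ be the space of finitely supported signed measures on $I$ that annihilate the polynomials in $\eta$ of degree less than $r$. Define
$$
\|\nu\|_*=\max\Big[|\nu|(I),\ \Big\{g\sum_y\frac{P_\nu(y)^2}{P_0(y)}\Big\}^{1/2}\Big],\qquad
\Delta=\sup_{\nu\in\mathcal V,\ \|\nu\|_*\le1}\int\eta^r\,d\nu .
$$
Choose such a $\nu$ with $\int\eta^rd\nu\ge\Delta/2$. Let $H_\pm$ be $\frac12H_0+\frac12\nu_\pm$ with the remaining mass placed at $\eta=0$. Then $P_{F_\pm}\ge P_0$ and $F_+-F_-=\varepsilon\nu/2$, so this is a hard pair with gap $\varepsilon\Delta/4$. By Lemma 1, it suffices to prove
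$$
\liminf m^{-1}\log(g^{1/2}\Delta)>0. \tag{7}
$$

*Proof of (7).* Fix $c$ with $\kappa<2c<\liminf m^{-1}\log g$. Rescaling $\nu$ shows that $g^{1/2}\Delta$ is nondecreasing in the real variable $g$, so we may take $g=e^{2cm}$. If (7) fails, then $g^{1/2}\Delta\le e^{o(m)}$ along a subsequence, to which we restrict attention.

Embed $\mathcal V$ in $\ell^1(I)\times\mathbb R^{m+1}$ by $\nu\mapsto(\nu,P_\nu)$, and extend $\nu\mapsto\int\eta^rd\nu$ by the Hahn–Banach theorem. We obtain a function $e$ on $I$ and numbers $T(y)$ such that
$$\sup|e|\le\Delta,\qquad\sum_yT(y)^2P_0(y)\le g\Delta^2,$$
and $\mathcal V$ annihilates $\eta^r-e-h$, where $h=\sum_yT(y)B_{m,y}$. Thus there is a polynomial $\ell$ of degree less than $r$ with
$$
|h(p)-\eta^r-\ell(\eta)|\le\Delta\le e^{-cm+o(m)}\qquad(p\in I). \tag{8}
$$

For $p\in J$, the Cauchy–Schwarz inequality gives
$$
|h(z)|^2\le\Big\{\sum_yT(y)^2B_{m,y}(p)\Big\}\Big(\frac{|z|^2}p+\frac{|1-z|^2}{1-p}\Big)^m .
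$$
By (6), $|h(z)|\le e^{mQ_J(z)+o(m)}$ uniformly on $\mathbb C$. In particular, (8) shows that the coefficients of $\ell$ are at most $e^{o(m)}$ in modulus.

The function $\eta^r+\ell(\eta)$ is analytic in $|p-\frac12|<\frac12$. A Taylor polynomial of degree $O(m)$ therefore approximates it and its first two derivatives within $e^{-cm}$ on $I$. Apply Markov's inequality to the difference between $h$ and this polynomial. It follows that the first two derivatives of the error in (8) are also at most $e^{-cm+o(m)}$ on $I$.

Since $d/d\eta=z(1-z)\,d/dz$, the polynomial
$$h_1=\Big\{z(1-z)\frac d{dz}\Big\}^rh-r!$$
satisfies $\sup_I|h_1|\le e^{-cm+o(m)}$. It has degree at most $m+2$, and $h_1(0)=-r!$. Cauchy's estimates on discs of radius $1/m$, and the Bernstein–Walsh inequality (Ransford, 1995, Theorem 5.5.7), give respectively
$$
|h_1(z)|\le(1+|z|)^4e^{mQ_J(z)+o(m)},\qquad |h_1(z)|\le e^{-cm+o(m)+(m+2)G(z)}.
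$$

Let $u$ be the upper semicontinuous regularization of $\limsup m^{-1}\log|h_1|$. The functions in this limit are subharmonic and locally uniformly bounded above, so $u$ is subharmonic (Ransford, 1995, Theorem 3.4.3). We have $u(0)\ge0$, $u\le Q_J$ and $u\le G-c$. Hence $u$ is admissible at level $c>\kappa/2$, a contradiction. This proves (7).

Corollary 4 follows by applying the second part of Lemma 1 to the hard pairs constructed here and in Section A.1. ∎

### A.3. Proof of Theorem 2(a)

A real polynomial $f$ of degree at most $n$ has a unique expansion $f=\sum_yT(y)B_{n,y}$. Then $T(Y)$ is unbiased for $f(p)$ when $Y\sim\text{Bin}(n,p)$. Denote its second moment by $S_n(f;p)$ and its variance by $V_n(f;p)$. By the Rao–Blackwell theorem, $T(Y)$ has the smallest second moment among all unbiased estimators based on $n$ trials, including randomized ones.

Choose $c>0$ and $\delta\in(0,1)$ with $2c<\kappa$ and $\limsup m^{-1}\log g<2c(1-\delta)$. Let $f$ be the polynomial of Lemma 2, and put $f^*(z)=f(1-z)$. Define successively
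$$
\Psi_1=1-f-f^*,\qquad A_1(p)=\int_{1/2}^p\frac{\Psi_1(x)}{x(1-x)}\,dx,
$$
$$
\Psi_2=2\{A_1-A_1(0)f-A_1(1)f^*\},\qquad A_2(p)=\int_{1/2}^p\frac{\Psi_2(x)}{x(1-x)}\,dx.
$$
Since $f(0)=1$ and $f(1)=0$, both $\Psi_r$ vanish at 0 and 1. So both $A_r$ are polynomials of degree less than $m$. On $[0,1]$ we have $|\Psi_1|\le2$, and Markov's inequality gives $|\Psi_1(x)|\le4m^2\min(x,1-x)$. Hence $|A_1|$ and $|\Psi_2|$ are at most $C\log m$ there.

*Bias.* On the $\eta$ scale, the errors $e_r=A_r-\eta^r$ are
$$
e_1=-\int_0^\eta(f+f^*)\,d\eta',\qquad e_2=2\int_0^\eta\{e_1-A_1(0)f-A_1(1)f^*\}\,d\eta'.
$$
Lemma 2 gives
$$\sup_{|\eta|\le a}|e_r|\le e^{-c(1-\delta)m+o(m)}=o(g^{-1/2}).$$
Also $p(1-p)\ge e^{-|\eta|}/4$, so for every fixed $j$,
$$
(1-p)^{\delta m}+p^{\delta m}\le2e^{-\delta mp(1-p)}\le C_je^{j|\eta|}m^{-j}. \tag{9}
$$
Taking $j=1$ yields $|e_r|\le Ce^{|\eta|}m^{-1}\log m$ for all $\eta$.

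*Variance.* Let $p\in J$. Lemma 2 and (9) with $j=5$ give
$$S_m(f;p)+S_m(f^*;p)\le Ce^{5|\eta|}/m.$$
Apply Lemma 3, first to $A_1$ and then to $A_2$. We obtain
$$V_m(A_r;p)\le Ce^{5|\eta|}m^{-1}\log^2m.$$

Let $T_r(Y)$ be the unbiased estimator of $A_r(p)$ from $m$ trials. Every $F\in\mathcal F$ is carried by $J$, and $E_Fe^{5|\eta|}\le C$. Therefore $E_F\{T_r(Y_i)-\eta_i^r\}^2\le Cm^{-1}\log^2m$. Set
$$
\hat\mu_r=\frac1g\sum_{i=1}^gT_r(Y_i)-(1-\varepsilon)\int e_r\,d\Phi .
$$
Then $ED_r=\varepsilon\int e_r\,dH=o(g^{-1/2})$ and $\operatorname{Var}D_r=o(1/g)$, uniformly over $\mathcal F$. The result follows from (5). ∎

### A.4. Proof of Theorem 3

Write $Q=Q_{(0,1)}$. Let $\rho=\operatorname{artanh}w$ on $[-k,k]$, extended by zero. This function is even, Hölder continuous, and strictly decreasing on $[0,k]$.

*Step 1: solving (3).* The substitution $\tau=k\cos\phi$ gives
$$
\psi(k)=\frac2\pi\int_0^{\pi/2}\operatorname{artanh}\Big\{\frac{bk\sin\phi}{(1-k^2\cos^2\phi)^{1/2}}\Big\}\frac{d\phi}{\sin\phi}. \tag{10}
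$$
This increases continuously from zero as $b$ increases. Its limit as $b\uparrow1/k$ exceeds $\pi/2$, because $\int_0^{\pi/2}\operatorname{artanh}(\sin\phi)/\sin\phi\,d\phi=\pi^2/4$. So $\psi(k)=\pi/2$ determines $b$ as a continuous function of $k$.

With this choice of $b$, compare
$$
\psi(1)=\frac2\pi\int_0^k\frac{\rho(\tau)}{1-\tau^2}\,d\tau,\qquad \psi(k)=\frac2\pi\int_0^k\frac{k\rho(\tau)}{k^2-\tau^2}\,d\tau .
$$
The ratio of the integrands is at most $k$, so $0<\psi(1)\le k\pi/2$.

As $k\to1$, (10) forces $b\to0$, and hence $\rho\sim w$ uniformly. Subtracting the two integrals gives
$$
\frac\pi2-\psi(1)\sim\frac{2b}\pi\int_0^k\frac{(1-k)(k+\tau^2)\,d\tau}{(k^2-\tau^2)^{1/2}(1-\tau^2)^{3/2}}\sim\frac{2b}\pi. \tag{11}
$$
For the last step, put $\tau=k-(1-k)v$. By dominated convergence, the integral tends to $\frac12\int_0^\infty v^{-1/2}(1+v)^{-3/2}dv=1$. Thus $\psi(1)$ takes every value in $(0,\pi/2)$, and (3) has a solution. Fix one.

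*Step 2: a conformal map.* In the lower half-plane, $\psi$ is analytic and continuous up to the boundary, and $\operatorname{Im}\psi$ is the Poisson integral of $\rho$. The principal branch of $w$ is analytic there, with $\operatorname{Re}w>0$. Hence
$$L=\tfrac12\log|(1+w)/(1-w)|$$
is positive and superharmonic. Its boundary values equal $\rho$ on $(-1,1)$ and are positive outside $[-1,1]$. By the minimum principle, $L>\operatorname{Im}\psi$.

Just below $(-1,1)$, the function $\Gamma=\psi-i\operatorname{artanh}w$ is analytic, with imaginary part $\operatorname{Im}\psi-L<0$, and it is real on $(-1,1)$. By reflection it is analytic across this interval, and Hopf's lemma gives $\Gamma'>0$ there. Symmetry gives $\Gamma(0)=0$, and (3) gives $\Gamma(k)=\pi/2$.

Now follow the boundary of the quadrant $\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$.

- On $[0,k]$, $\psi=\Gamma+i\rho$ traces the graph $\mathcal C$ of a decreasing function, from $i\rho(0)$ to $\pi/2$.
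- On $[k,\infty]$, $\psi$ is real and decreases from $\pi/2$ to 0.
- At $\zeta=-iv$, $\psi=i\pi^{-1}\int\rho(v\tau)(1+\tau^2)^{-1}d\tau$. This moves monotonically from $i\rho(0)$ to 0 as $v$ increases.

The boundary map is one-to-one. By the argument principle, $\psi$ maps the quadrant conformally onto the region $\mathcal D$ between $\mathcal C$ and the coordinate axes.

Since $\rho(\tau)\asymp(k-\tau)^{1/2}$ near $k$, while $\Gamma$ is analytic there, $\mathcal C$ has a vertical tangent at $\pi/2$.

*Step 3: an admissible function.* Use $\psi=s+it$ as the coordinate on $\mathcal D$, and regard $w$ as a function of $\psi$. In $\mathcal D$ we have $\operatorname{Re}w>0$ and $\operatorname{Im}w>0$. The function $w$ is continuous on the closure, apart from an inverse square root singularity at $\psi(1)$. Define the harmonic function
$$U=\operatorname{Im}\int_{\pi/2}^{\psi}w\,d\psi,\qquad\text{so that}\qquad U_s=\operatorname{Im}w,\quad U_t=\operatorname{Re}w.$$
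It is continuous on the closure of $\mathcal D$.

On $\mathcal C$ we have $w=\tanh t$. So $U$ and $\log\cosh t$ agree there, together with their gradients. Every horizontal segment of $\mathcal D$ ends on the right at $\mathcal C$, and $U_s>0$. Hence $U<\log\cosh t$ in $\mathcal D$.

On the two straight sides of $\mathcal D$, the values of $w$ give the following.

- On the vertical side, $w\in[bk,b]$ is real, so $U_s=0$.
- On $(\psi(1),\pi/2)$, $w$ is imaginary, so $U_t=0$.
- On $(0,\psi(1))$, $w$ is real, so $U$ equals a constant $-c_*$.

Since $U_s,U_t>0$, we have $U\ge-c_*$ on $\mathcal D$. Integrating $U_s$ from $\psi(1)$ to $\pi/2$ shows that $2c_*$ is the right side of (4), which is positive.

Now put $2z-1=\sin\psi$. This maps the half-strip $\{0<s<\pi/2,\ t>0\}$ onto a quadrant with vertex $z=1/2$, and $Q(z)=\log\cosh t$. By (3), the segment $[0,\psi(1)]$ is mapped onto the right half of $I$.

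Reflect the image of $\mathcal D$ in the lines $\operatorname{Im}z=0$ and $\operatorname{Re}z=1/2$. This gives a bounded Jordan domain $\Omega\supset I$ with $0,1\in\partial\Omega$. Let $u_*$ be the even extension of $U$ on $\Omega$, and let $u_*=Q$ elsewhere.

The function $u_*$ is continuous, and it is harmonic in $\Omega\setminus I$ by reflection. It attains its minimum $-c_*$ on $I$, so the sub-mean inequality holds there. Across the analytic arcs $\partial\Omega\setminus\{0,1\}$ it is continuously differentiable, and it is subharmonic on both sides. By Green's formula it is subharmonic across these arcs. The points 0 and 1 are removable. Since $u_*\le Q$ and $u_*(0)=0$, the function $u_*$ is admissible at level $c_*$.

*Step 4: no higher level is possible.* Suppose $u$ is subharmonic, $u\le Q$, and $u\le-c$ on $I$, where $c>c_*$. Let $\omega$ be harmonic in $\Omega\setminus I$, equal to 1 on $I$, and equal to 0 on and outside $\partial\Omega$. The maximum principle in $\Omega\setminus I$ gives
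$$u\le u_*-(c-c_*)\omega\le Q-(c-c_*)\omega .$$
The same bound holds trivially outside $\Omega$.

The map $\psi\mapsto z$ doubles angles at $\pi/2$. Because of the vertical tangent in Step 2, $\Omega\setminus I$ therefore contains a sector $\{0<|z|\le x_0,\ |\arg z|\le2\pi/3\}$. Comparison in this sector gives
$$\omega(z)\ge c_1|z|^{3/4}\cos(\tfrac34\arg z)\quad\text{for some }c_1>0.$$
Also $Q(z)\le2|z|$. Averaging over the circle $|z|=x$ gives $u(0)\le2x-c_2x^{3/4}$ with $c_2>0$, which is negative for small $x$. So $u$ is not admissible, and $\kappa_G=2c_*$.

*Step 5: the remaining assertions.* Integrating $U_t$ along the vertical side gives
$$
c_*=\int_0^{t_0}w\,dt-\log\cosh t_0,\qquad t_0=\operatorname{artanh}(bk),\quad bk\le w\le b.
$$
As $a\to\infty$, the bound $\psi(1)\le k\pi/2$ forces $k\to1$. Then $b\to0$ and $2c_*\sim b^2$. By (3) and (11),
$$2e^{-a}\sim1-\sin\psi(1)\sim2b^2/\pi^2.$$
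Thus $\kappa_G\sim\pi^2e^{-a}$.

Finally, $Q_I\ge Q$ gives $\kappa_B\ge\kappa_G$. Any function admissible at level $c$ satisfies $u\le G-c$ by the maximum principle. Evaluating at 0 gives $\kappa_B\le2G(0)$. ∎

### A.5. Lemmas

**Lemma 1.** *A hard pair with gap $d$ gives $R_r\ge d/3$. If there are hard pairs with $g^{1/2}d\to\infty$, the conclusion of Corollary 4 holds.*

*Proof.* The laws of the two samples are at total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. The first claim is Le Cam's two-point bound.

For the second, give $\mathcal F$ the metric $\int(1+\eta^2)\,d|F-F'|$. It is then complete, bounded and convex, and $\theta_r$ is continuous on it. Let $\mathcal F_N$ be the set of $F$ for which
$$\Pr\nolimits_F(g^{1/2}|\hat\theta_r-\theta_r|\le N)\ge0.9$$
at every term of the sequence after the $N$th. Each $\mathcal F_N$ is closed, and their union contains every $F$ at which the scaled error is bounded in probability.

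Suppose $F_0$ is an interior point of $\mathcal F_N$. For a small fixed $s>0$, the laws $(1-s)F_0+sF_\pm$ all lie in $\mathcal F_N$. By convexity of $\chi^2$, they form hard pairs with gap $sd$. Once $sg^{1/2}d>2N$, the two events in the display are disjoint. This forces a total variation distance of at least 0.8, a contradiction.

So each $\mathcal F_N$ is nowhere dense, as is the set of laws with zero variance. Baire's theorem gives a law outside all these sets. ∎

**Lemma 2.** *Suppose there is an admissible function at level $c>0$, and let $0<\delta<1$. For large $m$ there is a real polynomial $f$ of degree at most $m$ with $f(0)=1$ such that*
$$
|f(p)|\le(1-p)^{\delta m}\ \text{on }[0,1],\qquad \sup_I|f|\le e^{-c(1-\delta)m+o(m)},
$$
$$S_m(f;p)\le Cm^4(1-p)^{\delta m}\ \text{on }J.$$

*Proof.* We use two classical facts about a subharmonic function $\varphi$ on $\mathbb C$ with $\varphi(0)\ge0$. Integrals are with respect to area.

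- There is a function $f_D$, analytic on the unit disc, with $f_D(0)=1$ and $\int_{|z|<1}|f_D|^2e^{-\varphi}\le C_0$, where $C_0$ is absolute (Ohsawa and Takegoshi, 1987).
- If $\int|\gamma|^2e^{-\varphi}<\infty$, the equation $\bar\partial v=\gamma$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi}$ (Hörmander, 1990, Theorem 4.4.2).

Let $u$ be admissible, and take $N=\lfloor(1-\delta)m\rfloor$, $n=N-3$ and $\varphi=2nu$. Let $\vartheta$ be a fixed smooth cutoff, supported in the unit disc and equal to 1 near 0. Take $\gamma=f_D\bar\partial\vartheta/z$. Then $f_0=\vartheta f_D-zv$ is entire, $f_0(0)=1$, and
$$\int|f_0|^2e^{-2nu}(1+|z|^2)^{-3}\le C.$$

The mean value inequality on discs of radius $1/n$ gives
$$|f_0(z)|\le Cn(1+|z|)^3\exp\Big\{n\sup_{|z'-z|\le1/n}u(z')\Big\}.$$
Hence $|f_0|\le Cme^{NQ_J}$, so $f_0$ is a polynomial of degree at most $N$. Upper semicontinuity of $u$ gives $\sup_I|f_0|\le e^{-cn+o(n)}$. Averaging $f_0(z)$ with $\overline{f_0(\bar z)}$, we may assume that $f_0$ is real.

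Write $f_0=\sum_yT(y)B_{N,y}$ and substitute $z=x/(1+x)$. For $p\in J$ and $x\in\mathbb C$,
$$
\Big|\sum_yT(y)\binom Nyx^y\Big|^2\le Cm^2\Big(\frac{|x|^2}p+\frac1{1-p}\Big)^N .
$$
Apply Cauchy's estimate on the circle $|x|^2=py/\{(1-p)(N-y)\}$, taking limits when $y=0$ or $y=N$. Since $N^Ny^{-y}(N-y)^{-(N-y)}\le(N+1)\binom Ny$, we get $T(y)^2B_{N,y}(p)\le Cm^3$. Thus $S_N(f_0;p)\le Cm^4$ on $J$.

Let $s$ maximize $|f_0|$ on $[0,1]$, so that $|f_0(s)|\ge1$, and put
$$f_1(z)=f_0\{s+(1-2s)z\}/f_0(s).$$
Flipping each response independently with probability $s$ changes $p$ to $s+(1-2s)p$. This map sends $I$ into $I$ and $J$ into $J$. So $f_1$ inherits the bound on $I$ and, by Rao–Blackwell, the bound on $S_N$. Moreover $f_1(0)=1$ and $|f_1|\le1$ on $[0,1]$.

Finally, let $f(z)=f_1(z)(1-z)^{m-N}$. To estimate $f(p)$, multiply the estimator of $f_1(p)$ from the first $N$ trials by the indicator that the other $m-N\ge\delta m$ trials all fail. This gives the bound on $S_m$, and the other properties are immediate. ∎

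**Lemma 3.** *Let $A$ and $\Psi=p(1-p)A'$ be real polynomials of degree at most $m$. For $0<p<1$,*
$$V_m(A;p)\le\frac{4\Psi(p)^2}{mp(1-p)}+4V_m(\Psi;p).$$

*Proof.* Write $A=\sum_yT(y)B_{m,y}$. For $1\le y\le m$, put $\omega_y=y^{-1}+(m+1-y)^{-1}$. Differentiation gives
$$\Psi=\sum_{y=1}^mW(y)B_{m+1,y},\qquad W(y)=\{T(y)-T(y-1)\}/\omega_y.$$
By the Efron–Stein inequality,
$$
V_m(A;p)\le mp(1-p)\sum_{y=1}^m\{T(y)-T(y-1)\}^2B_{m-1,y-1}(p)=\sum_{y=1}^m\omega_yW(y)^2B_{m+1,y}(p).
$$
Now use $W^2\le2\Psi(p)^2+2\{W-\Psi(p)\}^2$, together with
$$\omega_y\le2,\qquad\sum_{y=1}^m\omega_yB_{m+1,y}(p)\le\frac2{mp(1-p)}.$$
This gives the claim with $V_{m+1}(\Psi;p)$ in place of $V_m(\Psi;p)$. By Rao–Blackwell, $V_{m+1}(\Psi;p)\le V_m(\Psi;p)$. ∎
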